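# A Sharp Smoothness Threshold for Held-Action Q-learning of Continuous-time Systems with Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-learning methods of Luo, Liu and Huang for undiscounted optimal control learn from actions that are held for a time $h$. This paper determines how much smoothness guarantees that a small $h$ recovers the continuous-time optimal cost. Let the running cost be quadratic, the input unconstrained and the optimal policy continuous. Let the plant be $C^{1,\alpha}$ (locally Lipschitz if $\alpha=0$) and the optimal cost $C^{1,\beta}$. If $\alpha+\beta\ge1$, the optimal cost with held actions converges to the continuous-time one as $h\to0$, in relative error and uniformly on bounded sets. If $\alpha+\beta<1$, there is a control-affine plant on which value iteration diverges for every $h$. In this range, with nonaffine plants allowed, the possible sets of hold times giving finite cost are exactly the $F_\sigma$ sets closed under division by positive integers. For instance, value iteration may converge precisely when $h$ is rational. The cost may also be finite for all $h$ and stay a fixed amount above the optimum. A polynomial example shows that the positive result does not extend to general positive definite costs.

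**Index Terms.** Q-learning; optimal control; sampled-data systems; pathological sampling; Hölder regularity.

## I. Introduction

Q-learning [1] was designed for decisions taken at discrete times. Luo, Liu and Huang [2] adapted it to general nonlinear continuous-time systems by charging an action with the cost it accumulates over an interval of length $h$. They proposed policy iteration based Q-learning (PIQL) and value iteration based Q-learning (VIQL). Their setting is a Lipschitz plant, an undiscounted positive definite cost, and a $C^1$ solution of the Hamilton–Jacobi–Bellman equation (HJBE). Their convergence theorems place no condition on $h$.

When the action is held over the interval, both methods perform dynamic programming for the sampled plant. Discrete-time theory [3] explains when such iterations converge to the sampled optimal cost. It does not say whether this cost is finite, or whether it tends to the continuous-time optimum as $h\to0$.

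Convergence as $h\to0$ is known for discounted problems [4], for finite-horizon problems with smooth data [5], and for the infinite-horizon linear quadratic regulator [6]. Recent learning methods with discretization bounds also treat discounted or linear quadratic problems [7], [8]. Without a discount, the held input has to drive the state all the way to the origin at one fixed sampling rate.

General stabilization results let the sampling rate grow as the target neighborhood shrinks [9]. A fixed rate is known to suffice under further structure, such as suitable homogeneity [10], [11], or a control Lyapunov function with a Lipschitz gradient and an angle condition [12]. For a controllable linear plant, only a discrete set of sampling periods can be pathological [13]. For nonlinear plants, reachability in a fixed time can be lost on arbitrarily fine grids [14]. To our knowledge, neither a sharp regularity condition for the undiscounted problem nor a description of its possible sets of good hold times has been given.

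This paper gives both, for quadratic cost, unconstrained inputs and a continuous optimal policy. Let $\alpha$ and $\beta$ be the Hölder exponents of the Jacobian of the plant and of the gradient of the optimal cost.

1. If $\alpha+\beta\ge1$, the sampled optimal cost converges in relative error on bounded sets (Theorem 1). The plant need not be control-affine or exponentially stabilizable, and the optimal policy need not be Lipschitz.
2. If $\alpha+\beta<1$, there is a control-affine plant whose sampled optimal cost is infinite for every $h$ on an open dense set (Theorem 2). Thus no choice of $h$ makes the convergence claims of [2] valid for held actions in their stated generality.
3. If $\alpha+\beta<1$ and nonaffine plants are allowed, the set of good hold times obeys two elementary restrictions and no others (Theorem 3).

Section II describes the problem. Sections III and IV prove the two sides of the threshold, and Section V characterizes the sets of hold times. Section VI gives examples and Section VII concludes.

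*Notation:* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and real inner product. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. $D^k$ is the $k$th real derivative. An $F_\sigma$ set is a countable union of closed sets. The constant $C$ may change from line to line.

## II. Problem Description

Consider the system and cost

$$\dot x=f(x,u),\quad x(0)=x_0,\qquad J=\int_0^\infty \mathcal R(x,u)\,dt, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\mathcal R(x,u)=S(x)+W(u)$. The map $f$ is locally Lipschitz, $f(0,0)=0$, and solutions with constant input exist for all $t\ge0$. The functions $S$ and $W$ are continuous, positive definite and radially unbounded.

**Definition 1.** Problem (1) is *regular* if there are a positive definite, radially unbounded $V^*\in C^1$ and a continuous policy $u^*$ with $u^*(0)=0$ such that

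$$H(x,u):=\langle\nabla V^*(x),f(x,u)\rangle+\mathcal R(x,u)\ge0,\qquad H(x,u^*(x))=0 \tag{2}$$

for all $x,u$. For $\alpha,\beta\in[0,1]$, the class $\mathcal P(\alpha,\beta)$ consists of the regular problems for which $\mathcal R=|x|^2+|u|^2$, $Df$ is locally $\alpha$-Hölder, and $\nabla V^*$ is locally $\beta$-Hölder. An exponent equal to zero imposes no additional requirement. $\square$

Equation (2) is the HJBE. Under $u^*$, the origin is globally asymptotically stable and every solution costs $V^*(x_0)$. Any input of finite cost has $\liminf|x(t)|=0$, so integrating (2) gives

$$J=V^*(x_0)+\int_0^\infty H(x,u)\,dt. \tag{3}$$

Hence $V^*$ is the optimal cost. Other positive definite quadratic forms $S,W$ reduce to the ones above by linear changes of variables.

An input is *$h$-held* if it is constant on each interval $I_k=[kh,(k+1)h)$. Let $V_h(x)\in[0,\infty]$ be the infimum of $J$ over $h$-held inputs starting from $x$. The set of *feasible hold times* at $x$ is

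$$\mathcal F(x)=\{h>0: V_h(x)<\infty\}.$$

In [2], a Q-function depends on two vectors $(x,\mu)$, and the data are triples $(x,\mu,x')$. We accordingly take $\mu$ to be held for the time $h$. Write $x'$ for the resulting state and $\pi(x,\mu)$ for the accumulated cost. Without function approximation, VIQL is

$$Q^{(l+1)}=\mathcal TQ^{(l)},\qquad (\mathcal TQ)(x,\mu)=\pi(x,\mu)+\inf_\nu Q(x',\nu). \tag{4}$$

PIQL evaluates a policy $\kappa$ through

$$Q(x,\mu)=\pi(x,\mu)+Q(x',\kappa(x')) \tag{5}$$

and then replaces $\kappa(x)$ by a minimizer of $Q(x,\cdot)$. Define

$$Q_h(x,\mu)=\pi(x,\mu)+V_h(x'),\qquad Q^*(x,\mu)=\pi(x,\mu)+V^*(x').$$

The limit asserted in [2] is $Q^*$. The argument there identifies holding the value of a policy with running that policy as a feedback, which is not exact for held actions. The following facts, standard in nonnegative dynamic programming [3], identify the actual limit.

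**Lemma 1.**

1. Along an $h$-held input of finite cost, $x(t)\to0$ and $u(t)\to0$.
2. $\mathcal F(x)$ is an $F_\sigma$ set, and $h\in\mathcal F(x)$ implies $h/k\in\mathcal F(x)$ for all integers $k\ge1$.
3. If $h\notin\mathcal F(x)$, then VIQL gives $Q^{(l)}(x,\mu)\to\infty$ for every $\mu$ and every $Q^{(0)}\ge0$. Also, (5) has no finite nonnegative solution for any policy.
4. If $Q^{(0)}\ge0$ is continuous at $(0,0)$ and vanishes there, then VIQL converges pointwise to $Q_h$. So does PIQL when its first Q-function has this property, provided that it uses the least nonnegative solutions of (5) and the minima are attained.

**Proof.** 1) The held values satisfy $\sum_k W(\mu_k)<\infty$, so $u\to0$. Also $\liminf|x|=0$. If $x\not\to0$, the state crosses a fixed shell around the origin infinitely often at bounded speed. Each crossing costs at least a fixed positive amount, a contradiction.

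2\) Let $V_h^N(x)$ be the least cost of $N$ holds. The cost is continuous in $(h,x,\mu_0,\dots,\mu_{N-1})$ and is at least $h\sum W(\mu_k)$. Thus the minimum is attained and is continuous in $h$.

If $\sup_NV_h^N(x)<\infty$, a diagonal subsequence of minimizers gives an infinite input whose cost is at most this supremum. Hence $V_h=\sup_NV_h^N$, and $V_h$ is attained when finite. It follows that $h\mapsto V_h(x)$ is lower semicontinuous, so $\mathcal F(x)$ is $F_\sigma$. Finally, an $h$-held input is also $(h/k)$-held.

3\) We have $\mathcal T^lQ^{(0)}(x,\mu)\ge\pi(x,\mu)+V_h^{l-1}(x')\ge V_h^l(x)\to\infty$. A nonnegative solution of (5) satisfies $Q\ge\mathcal TQ$, and therefore $Q\ge\mathcal T^lQ$ for all $l$.

4\) The first inequality in part 3 gives $\liminf\mathcal T^lQ^{(0)}\ge Q_h$. If $Q_h(x,\mu)<\infty$, follow an optimal held input after $\mu$. Then

$$\mathcal T^lQ^{(0)}(x,\mu)\le Q_h(x,\mu)+Q^{(0)}(x(lh),\mu_l),$$

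and the last term tends to zero by part 1.

For PIQL, let $\mathcal T_\kappa$ be the operator on the right of (5), with $\kappa$ the improved policy. Then $Q^{(l)}\ge\mathcal TQ^{(l)}=\mathcal T_\kappa Q^{(l)}$. Iterating $\mathcal T_\kappa$ gives $\mathcal TQ^{(l)}\ge\lim_N\mathcal T_\kappa^N0=Q^{(l+1)}$. Hence $Q_h\le Q^{(l)}\le\mathcal T^lQ^{(0)}$. $\square$

## III. Convergence at and Above the Threshold

**Theorem 1.** Let the problem belong to $\mathcal P(\alpha,\beta)$ with $\alpha+\beta\ge1$. For all $\ell,\varepsilon>0$ there is $h_0>0$ such that

$$V^*(x)\le V_h(x)\le(1+\varepsilon)V^*(x)\qquad\text{whenever } h\le h_0,\ V^*(x)\le\ell.$$

Consequently, $Q^*\le Q_h\le(1+\varepsilon)Q^*$ on any given compact set for all small $h$.

The proof imitates an optimal trajectory over a time window of length about one. If the window costs $\rho^2$, direct imitation leaves an endpoint error that is a small multiple of $\rho$. This is too large when $\beta<1$. A correction of the input reduces the error to order $\rho^{1+\alpha}$. Its effect on $V^*$ is then of order $\rho^{1+\alpha+\beta}$, which is to be compared with $\rho^2$.

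**Lemma 2.** Under the assumptions of Theorem 1, let $\ell>0$ and $\eta\in(0,1)$. There is $h_0\in(0,1]$ with the following property. For $h\le h_0$, $T=h\lceil1/h\rceil$ and $0<V^*(x_0)\le\ell$, there are $\rho>0$ and an $h$-held input $\tilde u$ whose trajectory $\tilde x$ from $x_0$ satisfies

$$\int_0^T\mathcal R(\tilde x,\tilde u)\,dt\le(1+\eta)\rho^2,\qquad V^*(\tilde x(T))\le V^*(x_0)-(1-\eta)\rho^2. \tag{6}$$

**Proof.** By lowering $\beta$, assume $\alpha+\beta=1$. Choose $M$ with $|x|,|u^*(x)|\le M$ on $\{V^*\le\ell\}$. Write

$$f(x,u)=Ax+Bu+F(x,u),$$

where $(A,B)=Df(0,0)$ if $\alpha>0$, and $A=0$, $B=0$ if $\alpha=0$. For state–input pairs $y,y'$ of norm at most $2M+2$,

$$|F(y)-F(y')|\le C(|y|+|y'|)^\alpha|y-y'|. \tag{7}$$

Let $\omega(s)=\max\{|\nabla V^*(x)|:|x|\le\min(s,M+1)\}$. Since $\nabla V^*(0)=0$, we have $\omega(s)\le Cs^\beta$, and $\omega(s)\to0$ as $s\to0$. In this proof, $C$ depends only on the problem and on $\ell$. Constants $C_K$ may also depend on a parameter $K\ge1$.

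Let $(x,u)$ be a trajectory from $x_0$ under $u^*$, and set

$$\rho^2=\int_0^T(|x|^2+|u|^2)\,dt=V^*(x_0)-V^*(x(T))\in(0,\ell].$$

Since $1\le T\le2$ and $|\dot x|\le C(|x|+|u|)$,

$$|x(t)-x(t')|\le C\rho|t-t'|^{1/2},\qquad |x(t)|\le C\rho. \tag{8}$$

*Step 1: Truncation.* Let $E=\{t\in[0,T]:|u(t)|>K\rho\}$. Put $\bar u=0$ on $E$ and $\bar u=u$ elsewhere. Set $\theta=K^{-\beta}$ if $K\rho<M$. Otherwise $E$ is empty, and we set $\theta=0$. In both cases $\theta\rho^\alpha\le C/K$. On $E$ we have $|x|\le C|u|$, so (7) gives

$$\int_0^T|u-\bar u|\le\frac{\rho}{K},\qquad
\int_0^T|F(x,u)-F(x,\bar u)|\le C\int_E|u|^{1+\alpha}\le C\theta\rho^{1+\alpha}. \tag{9}$$

*Step 2: Selection of held values.* This is a quantitative form of the classical chattering argument. For $|\nu|\le\min(K\rho,M)$, define

$$\phi(t,\nu)=\Big(\frac{\nu}{\rho},\ \frac{|\nu|^2}{\rho^2},\ \frac{F(x(t),\nu)}{\rho^{1+\alpha}}\Big).$$

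By (7) and (8), $|\phi|\le C_K$ and $|\phi(t,\nu)-\phi(t',\nu)|\le C_K|t-t'|^{1/2}$. The vector

$$d_k(\tau)=h\,\phi(kh,\bar u(\tau))-\int_{I_k}\phi(kh,\bar u(t))\,dt$$

has mean zero over $\tau\in I_k$ and norm at most $C_Kh$. We can therefore choose $\tau_k\in I_k$ successively so that $\langle d_k(\tau_k),\sum_{j<k}d_j(\tau_j)\rangle\le0$. Every partial sum then has squared norm at most $\sum_k|d_k(\tau_k)|^2\le C_Kh$.

Set $\mu(t)=\bar u(\tau_k)$ on $I_k$. Accounting for the time variation of $\phi$ and for an incomplete last interval, we obtain

$$\sup_{t\le T}\Big|\int_0^t[\phi(s,\mu(s))-\phi(s,\bar u(s))]\,ds\Big|\le C_K\sqrt h.$$

With this constant, put $\delta=1/K+C_K\sqrt h$. It can be made arbitrarily small by choosing first $K$ and then $h$. In particular, assume $\delta\le1$. Together with (9), the last estimate yields

$$\sup_{t\le T}\Big|\int_0^t(\mu-u)\Big|\le\delta\rho,\qquad \int_0^T|\mu|^2\le\int_0^T|u|^2+\delta\rho^2\le2\rho^2, \tag{10}$$

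$$\sup_{t\le T}\Big|\int_0^t[F(x,\mu)-F(x,u)]\Big|\le C(\theta+\delta)\rho^{1+\alpha}\le C\delta\rho. \tag{11}$$

*Step 3: Removal of the linear error.* The vector $e=\int_0^Te^{A(T-t)}B(u-\mu)\,dt$ lies in the controllable subspace $\mathcal C$ of $(A,B)$. Integration by parts and (10) give $|e|\le C\delta\rho$. Let

$$B_k=\frac1h\int_{I_k}e^{A(T-t)}B\,dt,\qquad G_h=h\sum_{k<T/h}B_kB_k^{\top}.$$

The range of $G_h$ lies in $\mathcal C$, and $G_h$ differs by $O(h)$ from the controllability Gramian on $[0,T]$. That Gramian dominates the one on $[0,1]$, which is positive definite on $\mathcal C$. Hence, for small $h$, $G_h$ has an inverse on $\mathcal C$ of norm at most $C$.

Put $\tilde u=\mu+B_k^{\top}G_h^{-1}e$ on $I_k$, or $\tilde u=\mu$ if $B=0$. This input is $h$-held, and

$$|\tilde u-\mu|\le C\delta\rho,\qquad\int_0^Te^{A(T-t)}B(\tilde u-u)\,dt=0. \tag{12}$$

*Step 4: The endpoint error.* The difference $\Delta=\tilde x-x$ satisfies $\Delta(0)=0$ and

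$$\dot\Delta=A\Delta+B(\tilde u-u)+[F(x,\mu)-F(x,u)]+[F(\tilde x,\tilde u)-F(x,\mu)]. \tag{13}$$

Take $\delta$ small enough that $|\tilde u-\mu|\le1$. While $|\Delta|\le1$, the last bracket has norm at most $C(|\Delta|+\delta\rho)$. By (10)–(12), the two middle terms have primitives bounded by $C\delta\rho$. Gronwall's inequality gives $|\Delta|\le C\delta\rho$. For small $\delta$ this is less than one, so the bound holds on all of $[0,T]$.

Now (7), (10) and Hölder's inequality give

$$\int_0^T|F(\tilde x,\tilde u)-F(x,\mu)|\le C\delta\rho\int_0^T(\rho+|\mu|)^\alpha\le C\delta\rho^{1+\alpha}.$$

Apply variation of constants to (13) at time $T$. The term containing $B$ vanishes by (12). The first bracket is estimated by integration by parts and (11). Thus

$$|\Delta(T)|\le C(\theta+\delta)\rho^{1+\alpha}. \tag{14}$$

*Step 5: Cost and decrease.* By (10), (12) and $|\Delta|\le C\delta\rho$, the cost of $\tilde u$ on $[0,T]$ is at most $(1+C\delta)\rho^2$. By (14),

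$$V^*(\tilde x(T))-V^*(x(T))\le C\,\omega(C\rho)(\theta+\delta)\rho^{1+\alpha}.$$

If $\beta>0$, the right side is at most $C(K^{-\beta}+\delta)\rho^2$. If $\beta=0$, then $\alpha=1$, and $\theta\ne0$ only when $\rho<M/K$. The right side is then at most $C(\omega(CM/K)+\delta)\rho^2$. In either case, taking $K$ large and then $h_0$ small proves (6), uniformly in $x_0$. $\square$

**Proof of Theorem 1.** The lower bound follows from (3). Choose $\eta$ with $(1+\eta)/(1-\eta)\le1+\varepsilon$. By (6), each window ends in $\{V^*\le\ell\}$, so Lemma 2 can be applied repeatedly. If a window ends at the origin, use the zero input from then on.

The numbers $\rho_j$ of the successive windows satisfy $(1-\eta)\sum_j\rho_j^2\le V^*(x_0)$. The resulting $h$-held input therefore costs at most $(1+\eta)\sum_j\rho_j^2\le(1+\varepsilon)V^*(x_0)$.

When $(x,\mu)$ ranges over a compact set and $h\le1$, the state $x'$ stays in one sublevel set of $V^*$. This gives the statement for $Q_h$. $\square$

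**Remark 1.** Theorem 1 covers every regular problem with quadratic cost and a $C^2$ plant. It also covers every such problem with a locally Lipschitz plant and a $C^2$ optimal cost. In the latter case the optimal loop is exponentially stable, and the result is close to known fixed-rate stabilization results [10], [12]. Example 1 shows that plants on the threshold need not be exponentially stabilizable. $\square$

## IV. Divergence Below the Threshold

The plants in this section and the next are obtained by prescribing $V^*$ and solving the HJBE for part of the dynamics, as in the converse approach of [15]. Their regularity is checked with the following lemma.

**Lemma 3.** Let $z$ be a block of the coordinates of $y$, let $r=|z|$, and let $0<\sigma\le1$. Suppose that $G(y)$ is smooth for $z\ne0$ and vanishes for $z=0$. If $|D^kG|\le Cr^{1+\sigma-k}$ for $k=0,1,2$ on each bounded set, then $G\in C^1$ and $DG$ is locally $\sigma$-Hölder.

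**Proof.** The bound for $k=0$ gives $DG=0$ on $\{z=0\}$. Take two points $y,y'$ of a ball, at distance $d$. If $r(y)\ge2d$, then $r\ge d$ on the segment joining them, so $|DG(y)-DG(y')|\le Cd^{\sigma-1}d$. Otherwise both derivatives have norm at most $C(3d)^\sigma$. $\square$

**Theorem 2.** Let $\alpha+\beta<1$. There is a problem in $\mathcal P(\alpha,\beta)$ of the form $\dot x=f_0(x)+Bu$, with $x=(z,w)\in\mathbb R^2\times\mathbb R^2$ and $u\in\mathbb R^2$, having the following property. If $z(0)\neq0$, no piecewise constant input with a positive dwell time makes $x(t)\to0$. In particular, $V_h(x)=\infty$ for every $h>0$ whenever $z\ne0$.

A held input cannot cancel a sinusoid exactly, which is the familiar source of intersample ripple [16]. In the plant below, the ripple feeds energy into the oscillator that causes it.

**Proof.** Increasing $\alpha$ and $\beta$ slightly shrinks the class, so assume that both are positive. Put $\gamma=(1-\alpha-\beta)/2\in(0,1/2)$.

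*Step 1: The plant.* Regard $z,w,u$ as complex numbers and let $r=|z|$. For $r>0$, define

$$P=\frac{|w|^2}{r^2+|w|^2},\qquad \Lambda=\log\Big(1+\frac{|w|^2}{r^2}\Big),\qquad
\Gamma=(2-\gamma)(3+\Lambda)+\frac{2(\langle z,w\rangle-|w|^2)}{r^2+|w|^2}.$$

The last fraction is at least $-3$, so $\Gamma>0$. Set

$$\lambda=r^\alpha\,\frac{P(1-P)+2r^\gamma P-2r^{2\gamma}}{1+r^{\alpha+\gamma}\Gamma},$$

with $\lambda=0$ at $r=0$. The plant and its optimal cost are

$$\dot z=\mathrm iz+\lambda z,\qquad \dot w=\mathrm iw-z+u+\lambda z, \tag{15}$$

$$V^*=\frac{r^{1+\beta}}{1+\beta}+|w-z|^2+r^{2-\gamma}(3+\Lambda), \tag{16}$$

where the last term is zero at $r=0$. This function is positive definite and radially unbounded.

*Step 2: Regularity.* The function $P$ and the fraction in $\Gamma$ are homogeneous of degree zero and smooth for $x\ne0$. Their $k$th derivatives are therefore $O(r^{-k})$. The same bound holds for $D^k\Lambda$ with $k=1,2$, while $\Lambda\le C+2|\log r|$ on bounded sets.

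Hence, on bounded sets, $|D^k(r^{\alpha+\gamma}\Gamma)|\le Cr^{-k}$ and $|D^k(\lambda z)|\le Cr^{1+\alpha-k}$ for $k\le2$. Since $2-\gamma>1+\beta$, the first and last terms of (16) have $k$th derivatives $O(r^{1+\beta-k})$. Lemma 3 gives the required smoothness of $f$ and $V^*$.

For large $r$ we have $\lambda<0$, whatever $w$ is. So $z$ stays bounded, and $w-z$ solves a linear equation with forcing $u-z$. Solutions thus exist for all $t\ge0$. Since $\lambda$ is locally bounded, $z(0)\ne0$ implies $z(t)\ne0$ for all $t$.

*Step 3: The HJBE.* Let $b=r^{-\gamma}(1-P)w$. Since $|b|\le r^{1-\gamma}/2$, it extends continuously by zero to $r=0$. Direct calculation gives

$$\nabla_wV^*=2(w-z+b),\qquad\langle w,b\rangle=r^{2-\gamma}P,\qquad|b|^2=r^{2-2\gamma}P(1-P).$$

The derivative of $V^*$ along $(\mathrm iz,\mathrm iw)$ is zero. Its derivative along $(z,z)$ is

$$r^{1+\beta}+r^{2-\gamma}\Gamma=r^{1+\beta}(1+r^{\alpha+\gamma}\Gamma).$$

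Multiplying this by $\lambda$ gives $|b|^2+2\langle w,b\rangle-2r^2$. Therefore

$$\begin{aligned}H&=2\langle w-z+b,u-z\rangle+|b|^2+2\langle w,b\rangle-2r^2+r^2+|w|^2+|u|^2\\&=|u-z+w+b|^2.\end{aligned}$$

The identity extends to $r=0$ by continuity. So (2) holds with $u^*=z-w-b$.

*Step 4: Failure of piecewise constant inputs.* Suppose that an input with dwell time $\tau>0$ gives $x(t)\to0$, with $z(0)\ne0$. Divide time into intervals $[t_k,t_{k+1})$ with lengths in $[\tau,2\tau]$, on which $u$ equals a constant $\mu_k$. Since $(\log r)'=\lambda$ and $r\to0$, the integral of $\lambda$ is negative on infinitely many of these intervals. Restrict $k$ to them.

As $\lambda\to0$, we have $z(t_k+t)/z(t_k)=e^{\mathrm it}+o(1)$ uniformly on $[0,2\tau]$. Also $r^{\alpha+\gamma}\Gamma\to0$, so eventually $\lambda\ge r^{\alpha+\gamma}(P-2r^\gamma)$. It follows that

$$\int_{t_k}^{t_k+\tau}P\,dt\le Cr(t_k)^\gamma\to0.$$

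Along a subsequence, $y_k(t)=w(t_k+t)/z(t_k)$ therefore tends to zero for almost every $t\in[0,\tau]$. On the other hand, (15) gives $\dot y_k=\mathrm iy_k-e^{\mathrm it}+\mu_k/z(t_k)+o(1)$. Hence

$$y_k(t)=-te^{\mathrm it}+c_ke^{\mathrm it}+c_k'+o(1)$$

uniformly, for some constants $c_k,c_k'$. Evaluating at two times of convergence with different values of $e^{\mathrm it}$ shows that these constants converge. Thus $te^{\mathrm it}$ is a linear combination of $e^{\mathrm it}$ and $1$ on $[0,\tau]$, which is false.

The statement about $V_h$ follows from part 1 of Lemma 1. $\square$

**Remark 2.** By Lemma 1, VIQL diverges on this plant for every $h$ and every nonnegative initialization, including $Q^{(0)}=Q^*$. PIQL cannot complete its first evaluation with a finite nonnegative Q-function. Restricting the states or inputs to compact sets does not help, since it can only increase $V_h$. $\square$

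## V. The Possible Sets of Feasible Hold Times

Part 2 of Lemma 1 gives two restrictions on $\mathcal F(x)$. Below the threshold, they are the only ones.

**Theorem 3.** Let $\alpha+\beta<1$. Let $\mathcal E\subset(0,\infty)$ be any $F_\sigma$ set closed under division by positive integers. There is a problem in $\mathcal P(\alpha,\beta)$ with state $x=(z,w)\in\mathbb C^2\times\mathbb C$, five real inputs and a linear optimal policy, such that:

1. If $h\in\mathcal E$, then $V_h$ is finite everywhere.
2. If $h\notin\mathcal E$, then $V_h(x)=\infty$ whenever $z\ne0$.
3. For every $h>0$ and $z\ne0$,
$$V_h(x)\ge V^*(x)+\frac12\inf_{j\in\{1,2,\dots\}}\Big|\frac{|z_1|^2}{|z|^2}-\frac1j\Big|. \tag{17}$$

The plant, which is not control-affine, has two ways of reducing $|z|$ near the origin with small inputs. The optimal way needs a sinusoidal input, which a hold cannot supply. In the other, $w/|z|$ travels around a square and spends a time $T\in\mathcal E$ on each side. A held input can turn at the corners only if $T/h$ is an integer.

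### A. Construction

As before, assume $\alpha,\beta>0$. Write $u=(p,v,q)\in\mathbb R^2\times\mathbb C\times\mathbb R$ and $r=|z|$. For $r>0$, put

$$\xi=(\zeta,\hat w,\hat p,\hat v)=(z,w,p,v)/r,\qquad s=|\zeta_1|^2.$$

Write $\mathcal E=\bigcup_{j\ge1}\mathcal E_j$ with $\mathcal E_j\subset[1/j,j]$ compact, possibly empty. For $T\in\mathcal E_j$, consider the square with corners

$$c_k=-\mathrm i^k(1+\mathrm i)\frac{T}{2j},\qquad c_{k+1}-c_k=\mathrm i^k\frac Tj,\qquad k\in\mathbb Z.$$

Fix $p_0=(3,0)$. Let $Z_j$ be the compact set of points $\xi$ such that

$$|\zeta|=1,\quad s=1/j,\quad\hat p=p_0,\quad \hat w\in[c_k,c_{k+1}],\quad\hat v=\mathrm i^k/j$$

for some $T\in\mathcal E_j$ and some $k$. Let $Z$ be the closure of $\bigcup_jZ_j$, which is compact. Every point of $Z$ has $\hat p=p_0$, and either lies in some $Z_j$ or has $s=0$.

Choose a smooth $\Psi_1(\xi)\in[0,1]$ whose zero set is $Z$, which equals one outside a compact set, and which satisfies

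$$\Psi_1(\xi)\le C_l\operatorname{dist}(\xi,Z)^l\quad\text{for every } l. \tag{18}$$

To obtain it, use Whitney's result that every closed set is the zero set of a smooth nonnegative function. After rescaling and a cutoff, this gives a function $\psi\in[0,1]$ with zero set $Z$ and value one outside a compact set. Then take $\Psi_1=e^{1-1/\psi}$. If $Z$ is empty, take $\Psi_1=1$.

Let $\chi(\hat p)\in[0,1]$ be smooth, equal to one for $|\hat p|\le1$ and to zero for $|\hat p|\ge2$. Define

$$\Psi_0=\frac{|\hat p-\operatorname{Re}\zeta|^2}{1+|\hat p-\operatorname{Re}\zeta|^2},\qquad g=\chi\,(1+|\hat p|^2)+(1-\chi)\,s,$$

$$\lambda=\frac{r^\alpha}{1+r^2}\Psi_0\Psi_1-r^{1-\beta}g,$$

with $\lambda=0$ at $r=0$. Note that $0\le g\le\min(5,1+|\hat p|^2)$. Finally, let $a$ be smooth, with $a(q)=0$ for $q\le1$, $0\le a(q)\le q^2$, and $a(q)\to\infty$ as $q\to\infty$. The plant is

$$\dot z=(\mathrm i+\lambda)z+a(q)\begin{pmatrix}\mathrm iz_1\\0\end{pmatrix}+a(-q)\begin{pmatrix}-z_2\\z_1\end{pmatrix}-\frac{a(q)+a(-q)}{2(1+r^2)}\,z,\qquad\dot w=v. \tag{19}$$

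### B. Proof of Theorem 3

*Step 1: Regularity and optimality.* As functions of $(z,w,p,v)$, the three functions $\Psi_0,\Psi_1,g$ are homogeneous of degree zero. Their derivatives up to order two are bounded on $\{r=1\}$. For $\Psi_0$ this follows from its formula. It holds for $\Psi_1$ because $\Psi_1$ is constant outside a compact set, and for $g$ because $g$ depends only on $(z,p)$ and equals $s$ when $|\hat p|\ge2$.

Thus $|D^k(\lambda z)|\le Cr^{1+\alpha-k}$ on bounded sets, and Lemma 3 applies. The other terms of (19) are smooth. Since $\dot r\le r$, solutions exist for all $t\ge0$. Again, $z(0)\ne0$ implies $z(t)\ne0$.

Take $V^*=r^{1+\beta}/(1+\beta)+|w|^2$. The rotation terms in (19) preserve $r$, so

$$H=\frac{r^{1+\alpha+\beta}}{1+r^2}\Psi_0\Psi_1+r^2(1+|\hat p|^2-g)+|v+w|^2+q^2-\frac{r^{1+\beta}(a(q)+a(-q))}{2(1+r^2)}.$$

We have $r^{1+\beta}\le1+r^2$ and $a(q)+a(-q)\le q^2$. Therefore

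$$H\ge q^2/2. \tag{20}$$

At $u^*=(\operatorname{Re}z,-w,0)$ we have $\Psi_0=0$ and $g=1+|\hat p|^2$, so $H=0$. Both relations extend to $z=0$ by continuity. Hence the problem belongs to $\mathcal P(\alpha,\beta)$.

*Step 2: Hold times in $\mathcal E$ are feasible.* If $z=0$, one hold brings $w$ to zero. So let $z\ne0$ and $h\in\mathcal E_j$. The direction of $z$ obeys

$$\dot\zeta=\mathrm i\zeta+a(q)(\mathrm i\zeta_1,0)+a(-q)(-\zeta_2,\zeta_1). \tag{21}$$

In a first hold, take $p=0$ and $v=-w/h$. Choose $q\ge1$ so that $\zeta$ ends as a complex multiple of a real vector. In a second hold, take $p=0$ and $v=0$. Choose $q\le-1$ so that the rotation through the angle $ha(-q)$ gives $s=1/j$.

Any positive multiple of $2\pi$ may be added to this angle. During the second hold,

$$\frac{\dot r}{r}\le1-\frac{a(-q)}{2(1+r^2)}.$$

We can therefore reach, at finite cost, a state with $w=0$, $s=1/j$ and $r$ as small as desired.

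Restart the clock there. Write $r_k=r(kh)$, and use the square with $T=h$. On $I_k$, apply

$$q=0,\qquad p=r_kp_0,\qquad v=\frac{r_kc_{k+1}-w(kh)}{h}.$$

Then $s$ stays equal to $1/j$, and $w(kh)=r_{k-1}c_k$ for $k\ge1$.

For $r\le1$ we have $|\lambda|\le6r^\alpha$. Hence, if $t\in I_k$ with $k\ge1$ and $r(t)$ is small, both $r_{k-1}/r(t)$ and $r_k/r(t)$ equal $1+O(r(t)^\alpha)$. The constant depends only on $h$. It follows that $\operatorname{dist}(\xi(t),Z_j)=O(r(t)^\alpha)$. Then $g=1/j$, and (18) gives $\Psi_1=O(r(t))$. So there is $\bar r>0$, independent of the initial state, such that

$$\lambda\le-\frac{r^{1-\beta}}{2j}\qquad\text{whenever } t\ge h\text{ and } r(t)\le\bar r.$$

Start with $r$ so small that $r(h)\le\bar r$. Then $r$ decreases after time $h$, and $(r^{1+\beta})'\le-r^2/(2j)$. Thus $\int_0^\infty r^2\,dt<\infty$. Since $|w|+|u|\le Cr$ for $t\ge h$, the cost is finite. This proves part 1.

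*Step 3: Every finite-cost input approaches $Z$ on suitable blocks.* Consider an $h$-held input of finite cost with $z(0)\neq0$. By Lemma 1, $x\to0$ and $u\to0$. Eventually $|q|\le1$. From then on, $\dot z=(\mathrm i+\lambda)z$ with $\lambda\to0$, and $s$ equals a constant $s_\infty$.

Fix an integer $N\ge1$. Since $r\to0$, there are infinitely many $k$ with

$$\int_{kh}^{(k+N)h}\lambda\,dt<0. \tag{22}$$

For these $k$, put $r_k=r(kh)$ and $\xi_k(t)=\xi(kh+t)$ for $0\le t<Nh$. We have $r(kh+t)/r_k\to1$ uniformly. Since $g\le5$, (22) gives

$$\int_0^{Nh}(\Psi_0\Psi_1)(\xi_k(t))\,dt\le Cr_k^{1-\alpha-\beta}\to0.$$

Pass to a subsequence along which the integrand tends to zero almost everywhere and $\zeta(kh)\to\bar\zeta$. Require also that, on each of the $N$ holds, the constant $p/r_k$ converges or tends to infinity in norm.

The function $\operatorname{Re}(e^{\mathrm it}\bar\zeta)$ is analytic and nonconstant, so it takes any given value only finitely often on $[0,Nh]$. Thus $\Psi_0(\xi_k(t))$ has a positive limit for almost every $t$. Consequently $\Psi_1(\xi_k(t))\to0$ almost everywhere.

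Each hold therefore contains a time at which $\xi_k$ stays bounded as $k\to\infty$. Since $p,v$ are constant and $\dot w=v$ on the hold, $\xi_k$ is bounded on all of it. A further subsequence converges uniformly to

$$\bar\xi(t)=(e^{\mathrm it}\bar\zeta,\bar w(t),\bar p(t),\bar v(t)).$$

Here $\bar p,\bar v$ are $h$-held, and $\bar w$ is continuous with derivative $\bar v$. We have $\bar\xi(t)\in Z$ almost everywhere, and hence everywhere by right continuity.

In particular $\bar p=p_0$, so $g=s_\infty$ on the whole block for large $k$. If $s_\infty=0$, then $\lambda\ge0$ on the block, contradicting (22). Hence $s_\infty=1/j$ for some $j$, and $\bar\xi(t)\in Z_j$ for all $t$.

*Step 4: The corners determine $h$.* The index $j$ does not depend on $N$, so take $Nh>2j$. At each time, $\bar w(t)$ lies on a square with parameter

$$T(t)=2j\max(|\operatorname{Re}\bar w(t)|,|\operatorname{Im}\bar w(t)|)\in\mathcal E_j.$$

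During one hold, the constant $\bar v$ determines which of the four sides contains $\bar w$, and $\bar w$ moves parallel to that side. So $T(t)$ is constant on each hold. By continuity it equals a single number $T\le j$.

Thus $\bar w$ travels counterclockwise around one square at speed $1/j$, and reaches corners at intervals of length $T$. Each hold is spent on a single side, so corners are reached only at multiples of $h$. Since $Nh>2T$, two consecutive corners are reached. Therefore $T/h$ is a positive integer. As $T\in\mathcal E$, we conclude that $h\in\mathcal E$. This proves part 2.

*Step 5: The gap.* By (21), $|\dot s|=2a(-q)|\operatorname{Re}(\overline{\zeta_1}\zeta_2)|\le q^2$. For any held input of finite cost, (3) and (20) give

$$J-V^*(x)\ge\frac12\int_0^\infty q^2\,dt\ge\frac12|s(0)-s_\infty|.$$

By Step 3, $s_\infty=1/j$ for some $j$. This proves (17). $\square$

## VI. Examples

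### A. Example 1: A Family Crossing the Threshold

Fix $\alpha\in(0,1)$ in (15)–(16), and let $\beta=1-\alpha-2\gamma$ with $0\le\gamma<(1-\alpha)/2$. For $\gamma>0$, no hold time is feasible when $z\ne0$.

For $\gamma=0$, the regularity estimates and the HJBE calculation in Theorem 2 remain valid. Solutions are again global, because $P(1-P)+2P-2\le0$. Theorem 1 therefore gives $V_h/V^*\to1$ uniformly on bounded sets of nonzero states. Yet $\dot r/r\to0$ along every convergent trajectory with $z\neq0$, so no controller stabilizes this plant exponentially.

### B. Example 2: Rational Hold Times and a Persistent Gap

Take $\mathcal E$ to be the positive rationals in Theorem 3. From the zero initialization, VIQL converges to a finite Q-function if $h$ is rational, and diverges on an open dense set if $h$ is irrational. The opposite behavior is impossible at any state of any plant, since the positive irrationals are not an $F_\sigma$ set.

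Now take $\mathcal E=(0,\infty)$, so that VIQL converges for every $h$. At the states $z=\epsilon(\sqrt3/2,1/2)$, $w=0$, inequality (17) gives $V_h\ge V^*+1/8$ for all $h$. However, $V^*=\epsilon^{1+\beta}/(1+\beta)$ tends to zero with $\epsilon$. So convergence for every hold time does not imply a bounded ratio between the learned and optimal costs.

### C. Example 3: A Polynomial Problem with Nonquadratic Cost

Let $x,u\in\mathbb C$ and $r=|x|$, and consider

$$\dot x=(\mathrm i+\lambda)x,\qquad\lambda=|u-x|^2-6r^2\langle x,u\rangle-r^4,\qquad\mathcal R=6|x|^6+|u|^6.$$

For fixed $u$, we have $\lambda<0$ when $r$ is large, so solutions are global. With $V^*=r^2/2$,

$$H=r^2|u-x|^2+\big(5r^6+|u|^6-6r^4\langle x,u\rangle\big)\ge0$$

by the arithmetic–geometric mean inequality. Equality holds at $u^*=x$. The problem is therefore regular, and $f,\mathcal R,V^*,u^*$ are all polynomial.

Suppose that an $h$-held input from $x\ne0$ has finite cost. Then $x,u,\lambda\to0$, and $\lambda$ has a negative integral over infinitely many holds $I_k$. Since $\lambda\ge\frac12|u-x|^2-18r^6-7r^4$, these holds satisfy

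$$\int_0^h\Big|\frac{\mu_k}{x(kh)}-\frac{x(kh+t)}{x(kh)}\Big|^2dt=O(r(kh)^2)\to0.$$

The second fraction tends uniformly to $e^{\mathrm it}$. This makes $e^{\mathrm it}$ an $L^2(0,h)$ limit of constants, which is impossible. Hence $V_h(x)=\infty$ for all $h>0$ and $x\ne0$. For the general costs allowed in [2], no smoothness assumption alone can guarantee a feasible hold time.

## VII. Conclusions

For regular undiscounted problems with quadratic cost and unconstrained inputs, the limit of held-action Q-learning is guaranteed to approach the continuous-time optimum on the whole class $\mathcal P(\alpha,\beta)$ exactly when $\alpha+\beta\ge1$. Below this threshold, every hold time can fail even for a control-affine plant. For nonaffine plants, the feasible hold times can form any $F_\sigma$ set closed under integer division.

These results concern exact iterations and their costs. They do not address function approximation, the rate of convergence in $h$, or the stability of the learned policy when it is applied as a continuous feedback.
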